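# Compatible but Refutable: The Limits of Conditional Independence Tests Under Latent Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal discovery, and the nonparametric scores built on it, judge a Partial Ancestral Graph (PAG) by examining its conditional independencies one at a time. We ask how much evidence this discards. Suppose that every independence implied by a PAG holds up to conditional mutual information $\varepsilon$, so that no valid test can reliably reject any one of them with fewer than $1/\varepsilon$ observations. We prove that the PAG as a whole is equally hard to refute *if and only if* it has no bidirected edge. Every other PAG can be refuted, at some such distribution, from $O(\varepsilon^{-1/2})$ observations. This rate is sharp for simple ancestral graphs, with variables of any type. Beyond that class the loss can be far larger. For a chain of $p$ confounded binary variables it is exponential in $p$. For a chain of seven variables it is unbounded: all conditional mutual informations can be arbitrarily close to those of a distribution faithful to the chain, while a constant number of observations refutes the chain.

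## I. Introduction

Structural causal models [1] turn causal assumptions into testable statements about observational data. When some common causes are unmeasured, the conditional independencies among the observed variables are encoded by a Maximal Ancestral Graph (MAG) [2]. MAGs that encode the same independencies form a Markov Equivalence Class (MEC), which is drawn as a Partial Ancestral Graph (PAG).

The Fast Causal Inference (FCI) algorithm [3], [4] recovers the PAG from a sequence of conditional independence tests. It works with any type of data, but a few wrong decisions can change its output. Likelihood-based searches [5], [6] assess each candidate as a whole, but rely on a Gaussian model.

Recent work seeks both advantages by assembling a global score from independence statistics. Hu and Evans [7] and Andrews et al. [8] use combinations of entropies. Ribeiro and Heider [9] assign a posterior probability to each relevant (in)dependence and combine these, through Fréchet bounds, into a measure of *data-PAG compatibility*. Their dcFCI algorithm handles mixed data, and on five Gaussian variables it is about as accurate as exact likelihood search.

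Using such a score in place of the likelihood rests on a premise: *if every independence implied by a PAG nearly holds, then the PAG nearly fits*. For directed acyclic graphs (DAGs) this follows from the chain rule [10]. With latent confounders the exact version of the premise is true by definition. A finite sample, however, can only support the approximate version. We show that this version fails, and we measure by how much. Appendix B discusses related work.

This work makes the following contributions:

1. A complete characterization is given of the PAGs whose lack of fit is bounded by a constant multiple of their worst violated independence. They are exactly those without bidirected edges. For all others, separate tests can need the square of the sample size needed by a joint test (Theorem 1).
2. For simple MAGs, a distribution that nearly satisfies the independencies is shown to be close to one that satisfies them exactly, whatever the data types (Theorem 2). When every variable has its own instrument, no other graph has this property (Theorem 3).
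3. An exponential separation between separate and joint tests is proved for binary variables and graphs of degree two (Theorem 4).
4. An unbounded separation is proved for one fixed PAG on seven variables, even when every dependence that it implies is strong (Theorem 5).

## II. Illustrative Example

Consider the chain $a\leftrightarrow y\leftrightarrow z\leftrightarrow y'\leftrightarrow a'$. Its model is defined by three independencies:

$$a\perp(z,y',a'),\qquad (a,y,z)\perp a',\qquad (a,y)\perp(y',a').\tag{1}$$

Let $z$ be a table of $m$ fair bits, and let $a,a'$ be independent uniform addresses in $[m]=\{1,\dots,m\}$. Set $y=z_a$ and $y'=z_{a'}$.

The first two statements in (1) hold exactly. The third fails only because the addresses sometimes collide, and its mutual information is $(\log 2)/m$. For large $m$, tests of the three statements find nothing wrong.

Yet the collisions cannot be repaired. In any distribution satisfying (1), the addresses are independent, so collisions still occur. The pair $(y,z)$ cannot react to $a'$, so $y$ still equals $z_a$ at a collision, and likewise $y'$ still equals $z_{a'}$. Hence $y=y'$ at a collision, whereas the third statement makes them independent. Proposition 3 makes this precise: for every $m$, the distribution is at total variation distance at least $1/14$ from the model.

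## III. Background

### A. Notation and Terminology

Let $G$ be a MAG with directed and bidirected edges on a set $V$ of $p$ vertices. We write $A\perp_m B\mid C$ for m-separation. Further graphical notions are collected in Appendix A.

Distributions are assumed to have densities with respect to a product of σ-finite measures, which covers discrete, continuous, and mixed data. On a given state space, $\mathcal M(G)$ is the set of distributions satisfying $X_A\perp X_B\mid X_C$ whenever $A\perp_m B\mid C$. It depends only on the PAG of $G$.

We write $I_P(A;B\mid C)$ for conditional mutual information, $\mathrm{TV}$ for total variation distance, and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Logarithms are natural. We use the standard inequalities $h^2\le \mathrm{KL}$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use that, for $U=A\cup B\cup C$,

$$I_P(A;B\mid C)=\min\{\mathrm{KL}(P_U\|R): X_A\perp X_B\mid X_C\text{ under }R\}.\tag{2}$$

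### B. Characterization of the Markov Equivalence Class

Call a nonempty set $S\subseteq V$ *constrained* if there are distinct $u,v\in S$ and a set $C$ with

$$u\perp_m v\mid C\quad\text{and}\quad S\subseteq C\cup\{u,v\}.$$

Otherwise call it *free*. Two MAGs are Markov equivalent if and only if they have the same free sets [11, Theorem 3.2 and Proposition 3.3]. A MEC contains a DAG if and only if its PAG has no bidirected edge [12, Proposition 4.1].

### C. Chains of Confounded Variables

Let $\mathsf B_p$ be the path $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow p$. In this graph, $A\perp_m B\mid C$ holds exactly when no connected component of $A\cup B\cup C$ meets both $A$ and $B$. Thus $\mathcal M(\mathsf B_p)$ is defined by

$$(X_1,\dots,X_{i-1})\perp(X_{i+1},\dots,X_p),\qquad 1<i<p.\tag{3}$$

## IV. Data-PAG Compatibility Versus Fit

All proofs are given in Appendix C.

### A. Separate and Joint Tests

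**Definition 1 (Independence Defect).** The defect $\Delta_G(P)$ is the largest value of $I_P(A;B\mid C)$ over the m-separations $A\perp_m B\mid C$ of $G$. It is zero if there are none.

A small defect defeats every test of an implied independence. It also defeats every way of combining a bounded number of such tests that, like the Bonferroni and Fréchet bounds, allows arbitrary dependence between them.

**Proposition 1.** *Let $\Delta_G(P)\le\varepsilon$. Take $k$ independencies implied by $G$ and, for each, a p-value computed from $n$ independent observations that is valid whenever this independence holds. Take a rejection rule based on these p-values that has level $\alpha$ for any $k$ valid p-values, however they are dependent. Its power at $P$ is at most*

$$\alpha+k\sqrt{n\varepsilon/2}.$$

The p-values may use all the variables and may be designed with knowledge of $P$. We compare this barrier of order $1/\varepsilon$ with what a joint test can achieve.

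**Definition 2 (Refutation Size).** A test *refutes $G$ at $P$* if it rejects with probability at most $0.05$ under every $Q\in\mathcal M(G)$, and with probability at least $0.95$ under $P$. The refutation size $n_G(\varepsilon)$ is the least $n$ such that a test on $n$ independent observations refutes $G$ at some $P$, on some state space, with $\Delta_G(P)\le\varepsilon$.

The null hypothesis here is just the conjunction of the implied independencies. A joint test therefore gains nothing from the Verma constraints or Bell inequalities of a particular latent structure.

### B. A Necessary and Sufficient Condition

The key is the following description of the MECs that contain a DAG.

**Proposition 2.** *A MAG is Markov equivalent to a DAG if and only if the union of any two constrained sets is constrained.*

When two constrained sets have a free union, the model allows them to be tied together almost deterministically. Their two constraints then combine into a constraint on a rare event, which neither test examines.

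**Theorem 1 (Dichotomy).** *Let $G$ be any MAG.*

*(a) If its PAG has no bidirected edge, then every $P$ satisfies*

$$\min_{Q\in\mathcal M(G)}\mathrm{KL}(P\|Q)\le p\,\Delta_G(P),$$

*and $n_G(\varepsilon)\ge 1/(p\varepsilon)$.*

*(b) If its PAG has a bidirected edge, then for every $\varepsilon\in(0,1]$ there is a distribution $P$, with at most four values per variable, such that*

$$\Delta_G(P)\le\varepsilon\quad\text{and}\quad \inf_{Q\in\mathcal M(G)}\mathrm{KL}(P\|Q)\ge\frac{\sqrt\varepsilon}{12}.$$

*Moreover, $n_G(\varepsilon)\le 1000\cdot4^p/\sqrt\varepsilon$. This bound is achieved by a minimum Hellinger distance test that does not depend on $P$.*

## V. The Size of the Loss

### A. A Quadratic Loss for Simple MAGs

A MAG is *simple* if it has no head with more than two vertices [7]. Equivalently, whenever $u\leftrightarrow v\leftrightarrow w$, one of $u,w$ is an ancestor of the other [7, Section 3.4]. Simple MAGs can have arbitrarily large districts.

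**Theorem 2 (Repair).** *Let $G$ be Markov equivalent to a simple MAG with $b$ bidirected edges. For every $P$ there is $Q\in\mathcal M(G)$, on the same state space, with*

$$\mathrm{TV}(P,Q)\le(3b+1)\sqrt{p\,\Delta_G(P)/2}.$$

*Consequently, if the PAG of $G$ has a bidirected edge, then $n_G(\varepsilon)=\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.*

For these graphs, approximate independencies do certify approximate fit, with no positivity or smoothness assumption.

For a converse, let $G^+$ be obtained from $G$ by giving each vertex a new parent with no other neighbors. These *anchors* can represent instruments or intervention indicators.

**Theorem 3 (Converse for Anchored Graphs).** *If $G$ is simple, then so is $G^+$. If $G$ is not simple, then for every $\varepsilon>0$ there is a discrete $P$ with $\Delta_{G^+}(P)\le\varepsilon$ and $\mathrm{TV}(P,Q)\ge1/20$ for all $Q\in\mathcal M(G^+)$.*

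### B. An Exponential Loss for Binary Variables

Large losses require neither large state spaces nor dense graphs.

**Theorem 4 (Exponential Separation).** *For all sufficiently large $p$ there is a distribution $P$ on $\{0,1\}^p$ with*

$$\Delta_{\mathsf B_p}(P)=O(p^4\,2^{-p/2})$$

*at which $\mathsf B_p$ is refuted from $O(p^4\log p)$ observations. The test uses only the frequencies of single variables and adjacent pairs.*

By Proposition 1, polynomially many separate independence tests need $2^{p/2-O(\log p)}$ observations at this distribution.

### C. An Unbounded Loss for Seven Variables

We first quantify the argument of Section II.

**Proposition 3 (Collision Inequality).** *Let $a,a'\in[m]$, $y,y'\in\{0,1\}$, and $z\in\{0,1\}^m$ be random variables satisfying (1). Let $\mu,\mu'$ be the laws of $a,a'$, and let $\tilde z$ be a copy of $z$ independent of everything else. Then*

$$\Pr(z_a\ne\tilde z_a)\le2\Pr(y\ne z_a)+2\Pr(y'\ne z_{a'})+\tfrac12\mathrm{TV}(\mu,\mu').$$

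For a member of the model at distance $\tau$ from the distribution of Section II, this gives $\frac12-2\tau\le5\tau$, so $\tau\ge1/14$.

Every term of the inequality except $\mathrm{TV}(\mu,\mu')$ can be estimated from a bounded number of observations. With one more variable at each end of the chain, the independencies themselves can be made to force this last term to be small.

**Theorem 5 (Unbounded Separation).** *There is an absolute constant $n_0$ with the following property. For every $\varepsilon>0$ there are distributions $P$ and $P^\circ$ of seven finite-valued variables such that:*

1. *$P^\circ\in\mathcal M(\mathsf B_7)$, and $I_{P^\circ}(A;B\mid C)\ge\log2$ whenever $A$ and $B$ are m-connected given $C$;*
2. *every marginal entropy and every conditional mutual information of $P$ is within $\varepsilon$ of that of $P^\circ$;*
3. *a test on $n_0$ observations refutes $\mathsf B_7$ at $P$.*

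*In particular, $n_{\mathsf B_7}(\varepsilon)\le n_0$ for all $\varepsilon>0$.*

Suppose that FCI is given the exact conditional mutual informations of $P$, with any threshold strictly between $\varepsilon$ and $\log2-\varepsilon$. It receives the answers of a perfect oracle for $\mathsf B_7$. It meets no conflict and returns a valid PAG that agrees with every decision. That PAG is nevertheless rejected by $n_0$ observations. By item 2, no score that is a uniformly continuous function of the entropies separates $P$ from $P^\circ$ either.

For forests, these regimes can be read directly from the graph.

**Corollary 1.** *Let the skeleton of $G$ be a forest, and let $\ell$ be the largest number of vertices on a collider path.*

- *If $\ell\le3$, then $n_G(\varepsilon)\ge1/(p\varepsilon)$.*
- *If $\ell=4$, then $n_G(\varepsilon)=\Theta(\varepsilon^{-1/2})$.*
- *If $\ell\ge7$, then $n_G(\varepsilon)\le n_0$.*

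*Moreover, a vanishing defect forces a vanishing total variation distance to $\mathcal M(G)$, uniformly over state spaces, if and only if $\ell\le4$.*

## VI. Conclusion, Limitations, and Future Work

A list of (in)dependence hypotheses can identify a PAG among all PAGs, as in [9], while separate tests of those hypotheses miss strong evidence against it. We showed that the worst-case loss is at least quadratic for every PAG with a bidirected edge, exactly quadratic when such a PAG represents a simple MAG, and exponential or unbounded for chains of confounded variables. Under latent confounding, a joint goodness-of-fit test can therefore add information to a compatibility score.

Our separations are worst-case results, and we do not know how often they arise in practice. Theorems 1(b) and 4 involve cells of small probability. Theorem 5 needs large state spaces, its test is designed for $P$, and we have not optimized $n_0$.

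Theorem 1 covers all PAGs without selection bias, but we have not determined the exact growth of $n_G$ for every one of them. The chains $\mathsf B_5$ and $\mathsf B_6$ are open. Other natural questions are the corresponding classification for Gaussian models and the design of efficient joint tests for mixed data.

## References

[1] J. Pearl, *Causality*. Cambridge University Press, 2000.

[2] T. Richardson and P. Spirtes, "Ancestral graph Markov models," *Ann. Statist.*, vol. 30, 2002.

[3] P. Spirtes, C. Glymour, and R. Scheines, *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.

[4] J. Zhang, "On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias," *Artif. Intell.*, vol. 172, 2008.

[5] K. Rantanen, A. Hyttinen, and M. Järvisalo, "Maximal ancestral graph structure learning via exact search," *UAI*, 2021.

[6] T. Claassen and I. G. Bucur, "Greedy equivalence search in the presence of latent confounders," *UAI*, 2022.

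[7] Z. Hu and R. J. Evans, "Towards standard imsets for maximal ancestral graphs," arXiv:2208.10436.

[8] B. Andrews, G. F. Cooper, T. S. Richardson, and P. Spirtes, "The m-connecting imset and factorization for ADMG models," preprint, 2022.

[9] A. H. Ribeiro and D. Heider, "dcFCI: Robust causal discovery under latent confounding, unfaithfulness, and mixed data," arXiv:2505.06542.

[10] R. G. Cowell, "Conditions under which conditional independence and scoring methods lead to identical selection of Bayesian network models," *UAI*, 2001.

[11] Z. Hu and R. J. Evans, "Faster algorithms for Markov equivalence," *UAI*, 2020.

[12] R. J. Evans, "Latent-free equivalent mDAGs," arXiv:2209.06534.

[13] S. L. Lauritzen, *Graphical Models*. Oxford University Press, 1996.

[14] M. Gao, Y. Wang, and B. Aragam, "Optimal structure learning and conditional independence testing," arXiv:2507.05689.

[15] H. Jeong, A. Ejaz, J. Tian, and E. Bareinboim, "Testing causal models with hidden variables in polynomial delay via conditional independencies," arXiv:2409.14593.

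[16] M. Franquesa Monés, J. Zhang, and C. Uhler, "On the number of conditional independence tests in constraint-based causal discovery," arXiv:2603.21844.

[17] J. Harviainen, P. Parviainen, and V. S. Sharma, "Learning Bayesian and Markov networks with an unreliable oracle," arXiv:2603.09563.

[18] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu, "Geometry of the faithfulness assumption in causal inference," *Ann. Statist.*, vol. 41, 2013.

[19] J. Zhang and P. Spirtes, "Detection of unfaithfulness and robust causal inference," *Minds and Machines*, vol. 18, 2008.

[20] T. Kaced and A. Romashchenko, "Conditional information inequalities for entropic and almost entropic points," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[21] B. Ibinson, N. Linden, and A. Winter, "Robustness of quantum Markov chains," *Commun. Math. Phys.*, vol. 277, 2008.

[22] T. Holenstein, "Parallel repetition: Simplification and the no-signaling case," *Theory of Computing*, vol. 5, 2009.

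[23] T. Ito, "Polynomial-space approximation of no-signaling provers," *ICALP*, 2010.

[24] C. Lancien and A. Winter, "Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction," arXiv:1506.07002.

[25] J. Holmgren and L. Yang, "The parallel repetition of non-signaling games: Counterexamples and dichotomy," *STOC*, 2019.

[26] J. B. Shearer, "On a problem of Spencer," *Combinatorica*, vol. 5, 1985.

[27] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, 2005.

[28] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[29] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

## Appendix A: Basic Concepts and Definitions

**Ancestral sets and districts.** We write $\mathrm{pa}(S)$ and $\mathrm{an}(S)$ for the parents and ancestors of $S$, with $S\subseteq\mathrm{an}(S)$. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$. The *districts* of a set are the connected components of the bidirected graph that it induces. A vertex is *barren* in $S$ if it belongs to $S$ and has no proper descendant in $S$.

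**Heads and tails.** A nonempty set $H$ is a *head* if all its vertices are barren in $H$ and it lies in one district $D$ of $\mathrm{an}(H)$. Its *tail* is $(D\cup\mathrm{pa}(D))\setminus H$. By [11, Proposition 3.3]:

> **(F)** A set $S$ is free if and only if its barren vertices form a head $H$ and $S\subseteq H\cup\mathrm{tail}(H)$.

In a DAG, the free sets are thus the sets $\{v\}\cup T$ with $T\subseteq\mathrm{pa}(v)$. In any MAG, a pair is free exactly when its vertices are adjacent.

**Augmented graphs.** A *collider path* is a path whose interior vertices are all colliders. The *augmented graph* of an ancestral set joins two vertices when the set contains a collider path between them. We have $A\perp_m B\mid C$ if and only if $C$ separates $A$ from $B$ in the augmented graph of $\mathrm{an}(A\cup B\cup C)$ [2, Theorem 3.18].

For each district $D$ of an ancestral set, $D\cup\mathrm{pa}(D)$ is complete in the augmented graph. It also contains all augmented neighbors of any vertex of $D$ that has no child in the ancestral set. Since factorization implies the undirected global Markov property [13, Proposition 3.8], we obtain two facts:

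> **(M1)** Let $A$ be ancestral, let $v\in A$ have no child in $A$, and let $D$ be its district in $A$. Then $(D\cup\mathrm{pa}(D))\setminus\{v\}$ m-separates $v$ from the rest of $A$.
>
> **(M2)** Suppose that, for every ancestral $A$, the density of $Q_A$ is a product of functions of $x_{D\cup\mathrm{pa}(D)}$ over the districts $D$ of $A$. Then $Q\in\mathcal M(G)$.

## Appendix B: Related Work

*Tests and scores.* The identity behind Theorem 1(a) is classical [10]. Gao et al. [14] relate the optimal sample complexity of structure learning to that of independence testing for poly-forests without latent variables. Hu and Evans [7] introduced simple MAGs and showed that their standard imset defines the correct model for them. That result identifies the distributions with score zero, while Theorem 2 concerns those that only nearly satisfy the constraints. Other work lists the independencies to be tested [15], counts the tests needed [16], or allows some wrong answers [17].

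*Latent confounding and unfaithfulness.* Evans [12] showed that a bidirected edge in the PAG forces inequality constraints on a discrete latent variable model. Theorem 1 has the same graphical boundary, but concerns the model defined by independencies alone. Near violations of faithfulness are common [18], and some exact violations can be detected from the pattern of independencies [19]. Theorem 5 exhibits near violations that are invisible in the thresholded pattern and yet detectable from a bounded sample.

*Approximate independence.* Approximate and exact independence are known to behave differently for conditional information inequalities [20] and for quantum Markov chains [21]. The closest precedent for Theorem 2 is Holenstein's repair of approximately no-signaling two-player strategies [22], which corresponds to a MAG on four vertices. Our proof borrows from [23], [24] the idea of first removing mass and then completing two marginals. The new step is to do so consistently over all ancestral sets, with errors that only add. Related obstructions for three no-signaling players appear in [24], [25].

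*Tools.* The signed measure in the proof of Theorem 4, and its threshold $1/4$, are due to Shearer [26]; see also [27]. The proof of Theorem 5 uses expanders and the standard level-set argument for them [28].

## Appendix C: Proofs of Propositions and Theorems

If $n$ observations refute $G$ at $P$, then every $Q\in\mathcal M(G)$ satisfies

$$0.9\le\mathrm{TV}(P^n,Q^n)\le\min\Big\{n\,\mathrm{TV}(P,Q),\ \sqrt{n\,\mathrm{KL}(P\|Q)/2}\Big\}.\tag{4}$$

### Proof of Proposition 1

For the $j$-th independence, take the minimizer in (2) and extend it to the remaining variables using their conditional law under $P$. This gives a distribution $Q_j$ that satisfies the independence and has $\mathrm{KL}(P\|Q_j)\le\varepsilon$.

The laws of the $j$-th p-value under $P^n$ and $Q_j^n$ are within $\sqrt{n\varepsilon/2}$ in total variation. By maximal coupling, we can turn it into a valid p-value by changing it on an event of at most this probability. After all $k$ changes, the rule rejects with probability at most $\alpha$. A union bound finishes the proof. ∎

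### Proof of Proposition 2

**(Only if.)** In a DAG, each free set contains a vertex $v$ such that all its subsets containing $v$ are free. It is therefore not a union of constrained sets.

**(If.)** We use induction on $p$; the case $p=1$ is trivial. Note first that if $S$ is constrained and $S\subseteq S'\subseteq\mathrm{an}(S)$, then $S'$ is constrained. This follows from (F), since the two sets have the same barren vertices.

Let $D$ be a district of $V$, let $H$ be its set of barren vertices, and put $W_D=D\cup\mathrm{pa}(D)$. Then $H$ is a head and $W_D=H\cup\mathrm{tail}(H)$ is free.

*Some $h_D\in H$ lies in no constrained subset of $W_D$.* Otherwise, each $h\in H$ lies in a constrained set $S_h\subseteq W_D$. The sets $W_D\cap\mathrm{an}(S_h)$ are then constrained and have union $W_D$, contrary to the hypothesis.

*Some $h_D$ has no child in $G$.* Suppose that $h_D$ has a child in a district $D'$. Then $D'\ne D$, because $h_D$ is barren in $D$. Since $h_D\in W_{D'}$, the pair $\{h_D,h_{D'}\}$ is free, so its vertices are adjacent. The edge is not bidirected, because the districts differ. It is not $h_{D'}\to h_D$, because $h_{D'}$ is barren in $D'$. Hence $h_D\to h_{D'}$. If every $h_D$ had a child, these edges would contain a directed cycle.

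Fix a childless $h=h_D$. By (F), any free set containing $h$ lies in $W_D$. So the free sets containing $h$ are exactly the subsets of $W_D$ that contain $h$. The other free sets are those of the MAG $G-h$, which therefore inherits the hypothesis.

By induction, $G-h$ is Markov equivalent to a DAG. Add $h$ to this DAG, with parents $W_D\setminus\{h\}$. The result has the same free sets as $G$. ∎

### Proof of Theorem 1

**(a)** We may assume that $G$ is a DAG. Let $Q$ be the product of the conditionals of each variable given its parents under $P$. By the chain rule in a topological order, $\mathrm{KL}(P\|Q)$ is a sum of $p$ conditional mutual informations, each at most $\Delta_G(P)$. Now apply (4).

**(b) Construction.** By Proposition 2, there are constrained sets $S_1,S_2$ whose union $W$ is free. Give each $v\in S_1$ a sign $\xi_v\in\{\pm1\}$ and each $v\in S_2$ a sign $\zeta_v$. Vertices in both sets carry both signs, and vertices outside $W$ have a one-point state space. Put

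$$\chi_1=\prod_{v\in S_1}\xi_v,\qquad\chi_2=\prod_{v\in S_2}\zeta_v,\qquad\eta=\sqrt\varepsilon.$$

Let $P$ have the following density with respect to the uniform distribution:

$$1+\eta\chi_1-\eta\chi_2+(1-2\eta)\chi_1\chi_2.$$

The event $E_+=\{\chi_1=1,\chi_2=-1\}$ has probability $\eta$, and $E_-=\{\chi_1=-1,\chi_2=1\}$ has probability $0$. The other two values of $(\chi_1,\chi_2)$ each have probability $(1-\eta)/2$.

**The defect.** Let $A\perp_m B\mid C$ and $U=A\cup B\cup C$.

Suppose that $W\subseteq U$. If $W$ contained some $u\in A$ and $v\in B$, weak union would give $u\perp_m v\mid U\setminus\{u,v\}$, and $W$ would be constrained. So $X_A$ or $X_B$ is constant, and the independence is exact.

If $W\not\subseteq U$, the density of $P_U$ is $1$, $1+\eta\chi_1$, or $1-\eta\chi_2$. Its divergence from the uniform distribution is at most $\eta^2$. By (2), $\Delta_G(P)\le\varepsilon$.

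**The distance.** Let $Q\in\mathcal M(G)$ and $h=h(P,Q)$. Choose $u,v\in S_1$ and $C$ with $u\perp_m v\mid C$ and $S_1\subseteq C\cup\{u,v\}$. Since $W$ is free, $S_2\not\subseteq C\cup\{u,v\}$. Hence $C\cup\{u\}$ contains neither $S_1$ nor $S_2$, and $P$ is uniform on it.

Fix $x_C$. Write $q_\pm=Q(x_C,\xi_u=\pm1)$, and let $p_0$ be the common value of the two corresponding probabilities under $P$. Then

$$\frac{(q_+-q_-)^2}{q_++q_-}\le2(\sqrt{q_+}-\sqrt{q_-})^2\le4\sum_\pm(\sqrt{q_\pm}-\sqrt{p_0})^2.$$

Summing over $x_C$ gives $\mathbb E_Q\big[\mathbb E_Q(\xi_u\mid X_C)^2\big]\le4h^2$, because marginalization does not increase $h$. The same bound holds for $v$. Conditional independence and the Cauchy–Schwarz inequality yield

$$|\mathbb E_Q\chi_1|\le\mathbb E_Q\big|\mathbb E_Q(\xi_u\mid X_C)\,\mathbb E_Q(\xi_v\mid X_C)\big|\le4h^2.$$

Likewise $|\mathbb E_Q\chi_2|\le4h^2$. Therefore

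$$Q(E_+)-Q(E_-)=\tfrac12\mathbb E_Q(\chi_1-\chi_2)\le4h^2.$$

Since $P(E_-)=0$, we have $Q(E_-)\le h^2$, so $Q(E_+)\le5h^2$. It follows that

$$\eta=P(E_+)\le2Q(E_+)+2h^2\le12h^2\le12\,\mathrm{KL}(P\|Q).$$

**The test.** The state space has $K\le4^p$ points. If $\hat P$ is the empirical distribution of $n$ observations from any $R$, then

$$\mathbb E\,h^2(\hat P,R)\le\sum_{x:R(x)>0}\frac{\operatorname{Var}\hat P(x)}{R(x)}\le\frac Kn.$$

Reject when $\inf_{Q\in\mathcal M(G)}h(\hat P,Q)>\sqrt{20K/n}$. By Markov's inequality the level is at most $0.05$. By the triangle inequality, the power at $P$ is at least $0.95$ once $\sqrt{\eta/12}>2\sqrt{20K/n}$, that is, once $n>960K/\eta$. ∎

### Proof of Theorem 2

We may assume that $G$ is simple. Put $\delta=\sqrt{p\,\Delta_G(P)/2}$ and fix a topological order. Identities between densities are understood almost everywhere.

Call $D$ a *block* if it is a district of some ancestral set. Then $D$ is a district of $\mathrm{an}(D)$. Its barren vertices form a head, and they determine $D$. There are two cases:

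- There is one barren vertex $v$. Then $D=\{v\}$, since $v$ has no bidirected edge to an ancestor.
- There are two barren vertices $u,v$. They form a free pair, so $u\leftrightarrow v$. There are at most $b$ such blocks.

If barren vertices are deleted from $D$, the districts of the remainder are again blocks. For any family of functions $g[D]$ indexed by blocks, we write $g[E]$ for the product over the districts of $E$ whenever these are blocks, with $g[\emptyset]=1$. Every function indexed by $D$ below depends only on $x_{D\cup\mathrm{pa}(D)}$.

**Step 1: Approximate factorization.** For $v\in D$, let $D_v$ be the district of $v$ in $\{t\in D:t\le v\}$, and let $M_v=(D_v\cup\mathrm{pa}(D_v))\setminus\{v\}$. Using fixed versions $f$ of the conditional densities of $P$, define

$$g[D]=\prod_{v\in D}f(x_v\mid x_{M_v}).$$

For ancestral $A$, the function $g[A]$ is a probability density. Apply the chain rule, and apply (M1) to each set $\{t\in A:t\le v\}$. This gives $\mathrm{KL}(P_A\|g[A])\le p\,\Delta_G(P)$, so

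$$\mathrm{TV}(P_A,g[A])\le\delta.\tag{5}$$

If $v$ is the last vertex of $D$, then $\int g[D]\,dx_v=g[D\setminus v]$. This identity may fail for the other barren vertex.

**Step 2: Removing mass.** For a block $D$ with barren vertices $u<v$, put

$$w_D=\min\Big\{1,\ \frac{g[D\setminus u]}{\int g[D]\,dx_u}\Big\},$$

with $w_D=1$ where the denominator vanishes. This function does not depend on $x_u$. For singleton blocks put $w_D=1$. Define

$$r[D]=g[D]\prod_{\text{blocks }D'\subseteq D}w_{D'}.$$

We claim that, for each barren vertex $t$ of $D$,

$$\int r[D]\,dx_t\le r[D\setminus t].\tag{6}$$

Each block $D'\subseteq D\setminus t$ lies in one district of $D\setminus t$, and its weight does not depend on $x_t$. Keep these weights. If $t$ is the last vertex of $D$, bound all other weights by $1$ and use Step 1. Otherwise $t=u$; keep $w_D$ as well, and use $w_D\int g[D]\,dx_u\le g[D\setminus u]$. This proves (6).

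**Step 3: Completion.** By induction on $|D|$, we construct $q[D]\ge r[D]$ such that

$$\int q[D]\,dx_t=q[D\setminus t]\quad\text{for each barren vertex }t\text{ of }D.\tag{7}$$

For singletons take $q[D]=g[D]$. For a block with barren vertices $u,v$, put

$$\alpha=q[D\setminus v]-\int r[D]\,dx_v,\qquad\beta=q[D\setminus u]-\int r[D]\,dx_u.$$

Both are nonnegative by (6) and induction. The function $\alpha$ does not depend on $x_v$, and $\beta$ does not depend on $x_u$. By (7) for smaller blocks,

$$\int\alpha\,dx_u=\int\beta\,dx_v=q[D\setminus\{u,v\}]-\iint r[D]\,dx_u\,dx_v=:\sigma.$$

Then $q[D]=r[D]+\alpha\beta/\sigma$ satisfies (7), where the last term is taken to be zero if $\sigma=0$.

If $A$ is ancestral and $t\in A$ has no child in $A$, then (7) gives $\int q[A]\,dx_t=q[A\setminus t]$. Deleting vertices in reverse topological order shows that $q[V]$ is a probability density, with marginal $q[A]$ on every ancestral set $A$. By (M2), it defines a distribution $Q\in\mathcal M(G)$.

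**Step 4: The distance.** Since $q[V]\ge g[V]\prod_Dw_D$, inequality (5) gives

$$\mathrm{TV}(P,Q)\le\delta+\sum_D\mathbb E_P(1-w_D).$$

Let $D$ have barren vertices $u<v$, and put $A=\mathrm{an}(D)$. The factors of the other districts of $A$ do not involve $x_u$. Hence

$$\int g[A]\,(1-w_D)\,dx_A=\int\Big(\int g[A]\,dx_u-g[A\setminus u]\Big)_+dx_{A\setminus u}\le2\delta,$$

because both densities in the bracket are within $\delta$ of $P_{A\setminus u}$. Using (5) once more, $\mathbb E_P(1-w_D)\le3\delta$. Thus $\mathrm{TV}(P,Q)\le(3b+1)\delta$.

The statement about $n_G$ follows from (4) and Theorem 1(b). ∎

### Proof of Theorem 3

The graph $G^+$ is ancestral. An inducing path from an anchor to a nonadjacent vertex would make its last collider an ancestor of that vertex, which is impossible in an ancestral graph. So $G^+$ is a MAG. Its heads with more than one vertex are those of $G$, which proves the first claim.

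If $G$ is not simple, it contains $v_1\leftrightarrow v_2\leftrightarrow v_3$ with no ancestral relations among these vertices. Let $y_i$ be the variable at $v_i$, and $a_i$ the variable at its anchor. All other variables have a one-point state space.

**Construction.** Let $a_1,a_2,a_3$ be independent and uniform on $\mathbb Z_m$, with $m\ge10$. Put

$$T=\{t\in\mathbb Z_m^3:t_1+t_2+t_3=0\}.$$

Let $t^{ij}$ be the unique element of $T$ whose coordinates $i,j$ equal $a_i,a_j$. Given the anchors, let $y_1,y_2,y_3\in\{0,1\}^T$ be uniform subject to

$$y_1(t^{12})=y_2(t^{12}),\qquad y_2(t^{23})=y_3(t^{23}).$$

The three indices $t^{ij}$ coincide if $a_1+a_2+a_3=0$, which has probability $1/m$. Otherwise they are distinct.

**The defect.** Every m-separation of $G^+$ holds in the tree formed by $v_1\leftrightarrow v_2\leftrightarrow v_3$ and the three anchor edges. All paths in this tree are collider paths. By (2), it suffices to compare each marginal $P_U$ with a product over the connected components of $U$ in the tree.

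If $v_2\in U$, the components not containing $v_2$ are anchors whose children are outside $U$. Each is independent of the rest of $U$, so the factorization is exact.

If $v_2\notin U$, integrate out $y_2$. The remaining variables are uniform, except that one bit of $y_1$ equals one bit of $y_3$ when $a_1+a_2+a_3=0$. The divergence from the uniform distribution is $(\log2)/m$. Hence $\Delta_{G^+}(P)\le(\log2)/m$.

**The distance.** Let $Q\in\mathcal M(G^+)$ and $\tau=\mathrm{TV}(P,Q)$. An anchor is m-separated from its nondescendants. So under $Q$ we have $a_k\perp(a_i,a_j,y_i,y_j)$ whenever $\{i,j,k\}=\{1,2,3\}$. For $t\in T$, put

$$f_{ij}(t)=Q\big(y_i(t)\ne y_j(t)\mid a_i=t_i,\ a_j=t_j\big),$$

with value $0$ if the conditioning event is null.

If $Q(a=t)>0$, each $f_{ij}(t)$ is also the corresponding probability given $a=t$. Therefore $f_{13}(t)\le f_{12}(t)+f_{23}(t)$. Since the anchors are independent under $Q$, the fraction of $t\in T$ with $Q(a=t)=0$ is at most $3\tau$.

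For uniform $t\in T$, the pair $(t_i,t_j)$ is uniform. Thus the average of $f_{ij}$ is within $\tau$ of the $Q$-probability that $y_i(t^{ij})\ne y_j(t^{ij})$, and within $2\tau$ of its $P$-probability. The latter is $0$ for the pairs $12$ and $23$, and $\frac12(1-\frac1m)$ for the pair $13$. Averaging gives

$$\tfrac12\big(1-\tfrac1m\big)-2\tau\le4\tau+3\tau,$$

so $\tau\ge1/20$. ∎

### Proof of Theorem 4

Put $L=\lfloor p/2\rfloor$, $\theta=\pi/(L+2)$, and $\lambda=1/(4\cos^2\theta)$. Define $Z_{-1}=Z_0=1$ and $Z_k=Z_{k-1}-\lambda Z_{k-2}$. Solving the recursion gives

$$Z_k=\lambda^{(k+1)/2}\,\frac{\sin((k+2)\theta)}{\sin\theta}.\tag{8}$$

Thus $Z_k\ge0$ for $k\le L$. For $L<k\le p$ we have $|Z_k|\le(p+2)\lambda^{p/4}=O(p\,2^{-p/2})$.

**Step 1: A signed measure.** Call $S\subseteq[p]$ *sparse* if it has no two consecutive elements. By the recursion, $Z_k=\sum(-\lambda)^{|S|}$ over the sparse subsets of $[k]$. Define a signed measure $\mu$ on $\{0,1\}^p$, of total mass one, by

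$$\mu(X_i=1\text{ for all }i\in S)=\begin{cases}\lambda^{|S|}&\text{if }S\text{ is sparse},\\0&\text{otherwise.}\end{cases}$$

These moments multiply over connected components. Hence each marginal $\mu_U$ is the product of the marginals on the components of $U$.

By inclusion–exclusion, a string whose set of ones is not sparse has weight zero. A string with a sparse set $S$ of ones has weight $\lambda^{|S|}\prod_JZ_{|J|}$. Here $J$ runs over the *gaps*, the maximal intervals of sites that are neither in $S$ nor adjacent to $S$.

A string of negative weight must have a gap longer than $L$. Since $p\le2L+1$, it has only one. Fix such an interval $J=[j,j']$. All strings with gap $J$ have weights of the same sign or zero. Among sparse strings, they are described by $X_J=0$, together with $X_{j-2}=1$ unless $j=1$, and $X_{j'+2}=1$ unless $j'=p$. By factorization, their total weight is $Z_{|J|}$ times at most two factors $\lambda$. Summing over $J$, the total negative mass of $\mu$ is

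$$\nu=O(p^3\,2^{-p/2}).$$

**Step 2: The defect.** Let $P=\mu^+/(1+\nu)$, where $\mu^+$ is the positive part of $\mu$. Then $\|P-\mu\|_1\le2\nu$.

If $A\perp_m B\mid C$, split $U=A\cup B\cup C$ into two unions of components, $U'\supseteq A$ and $U''\supseteq B$. Since $\mu_U=\mu_{U'}\otimes\mu_{U''}$,

$$\|P_U-P_{U'}\otimes P_{U''}\|_1=O(\nu).$$

The entropies of two distributions on $K$ points at $\ell_1$ distance $d\le\frac12$ differ by at most $d\log(K/d)$ [29, Theorem 17.3.3]. With $K\le2^p$, we obtain

$$I_P(A;B\mid C)\le I_P(U';U'')=O(p^4\,2^{-p/2}).$$

**Step 3: No member of the model has these frequencies.** Put

$$\lambda'=\frac1{4\cos^2(\pi/(p+1))},\qquad\gamma=\frac{\lambda-\lambda'}5=\Theta(p^{-2}).$$

Suppose that some $Q\in\mathcal M(\mathsf B_p)$ satisfies, for all $i$,

$$Q(X_i=1)\ge\lambda-\gamma,\qquad Q(X_i=X_{i+1}=1)\le\gamma.\tag{9}$$

Let $z_k=Q(X_1=\dots=X_k=0)$, with $z_k=1$ for $k\le0$. For $2\le k\le p$, statement (3) gives

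$$\begin{aligned}z_{k-1}-z_k&\ge Q(X_{\le k-2}=0,\ X_k=1)-Q(X_{\le k-3}=0,\ X_{k-1}=X_k=1)\\&\ge(\lambda-\gamma)z_{k-2}-\gamma z_{k-3}.\end{aligned}$$

The final bound also holds for $k=1$. If $z_{k-3}\le4z_{k-2}$, it implies

$$z_k\le z_{k-1}-\lambda'z_{k-2}.\tag{10}$$

Since $z_k\ge0$ and $\lambda'\ge\frac14$, inequality (10) in turn gives $z_{k-2}\le4z_{k-1}$. By induction from $k=1$, both inequalities hold for all $k\le p$. In particular $z_{p-1}>0$.

By (10), the ratios $\rho_k=z_k/z_{k-1}$ satisfy $\rho_0=1$ and $\rho_k\le1-\lambda'/\rho_{k-1}$. Define $Z'_k$ like $Z_k$, with $\lambda'$ in place of $\lambda$. Formula (8), with angle $\pi/(p+1)$, shows that $Z'_k>0$ for $k\le p-2$ and $Z'_{p-1}=0$. The map $\rho\mapsto1-\lambda'/\rho$ is increasing on positive numbers, so $\rho_k\le Z'_k/Z'_{k-1}$ for $k\le p-1$. Thus $\rho_{p-1}\le0$, a contradiction.

**Step 4: The test.** Reject if the empirical distribution satisfies (9) with $\gamma/2$ in place of $\gamma$. Under any member of the model, some true frequency misses its threshold by more than $\gamma/2$. Under $P$, all true frequencies clear their thresholds by at least $\gamma/2-2\nu\ge\gamma/4$. By Hoeffding's inequality and a union bound, $O(\gamma^{-2}\log p)$ observations suffice. ∎

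### Proof of Proposition 3

Fix $i$ with $\mu(i),\mu'(i)>0$, and put

$$e_i=\Pr(y\ne z_i\mid a=i),\qquad e'_i=\Pr(y'\ne z_i\mid a'=i).$$

Condition on $a=a'=i$, an event of positive probability. By the first two statements in (1), $z$ keeps its unconditional law, and the two error probabilities remain $e_i$ and $e'_i$. By the third, $y$ and $y'$ are independent. Under this conditioning,

$$\operatorname{Var}(z_i)=\operatorname{Cov}(z_i-y,\,z_i)+\operatorname{Cov}(y,\,z_i-y')\le e_i+e'_i.$$

Since $a\perp z$, we have $\Pr(z_a\ne\tilde z_a)=2\sum_i\mu(i)\operatorname{Var}(z_i)$. Split $\mu$ into $\min(\mu,\mu')$ and a remainder of mass $\mathrm{TV}(\mu,\mu')$. Use the displayed bound on the first part and $\operatorname{Var}(z_i)\le\frac14$ on the second. ∎

### Proof of Theorem 5

We use the Margulis expanders [28, Section 8]. There are constants $d$ and $\kappa>0$ and, for infinitely many $m$, permutations $\pi_1,\dots,\pi_d$ of $[m]$ such that

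$$\sum_{j=1}^d|\pi_j(E)\,\triangle\,E|\ge\kappa|E|\qquad\text{whenever }|E|\le m/2.$$

Let $\mu$ be a distribution on $[m]$, and let $\bar\mu$ be a median of its values. Apply this inequality to each level set $\{\mu>x\}$ or its complement, and integrate over $x$. This gives $\sum_j\|\pi_j\mu-\mu\|_1\ge\kappa\|\mu-\bar\mu\mathbf 1\|_1$. Since also $|m\bar\mu-1|\le\|\mu-\bar\mu\mathbf 1\|_1$, we obtain

$$\mathrm{TV}(\mu,\mathrm{unif})\le\frac2\kappa\sum_{j=1}^d\mathrm{TV}(\pi_j\mu,\mu).\tag{11}$$

Let $\pi_0$ be the identity.

**Construction.** Draw the following independently and uniformly:

$$s,s'\in\{0,\dots,d\},\quad a,a'\in[m],\quad r,r',t,t'\in\{0,1\},\quad z\in\{0,1\}^m.$$

Set

$$c=\begin{cases}a&\text{if }t=0,\\\pi_s(a)&\text{if }t=1,\end{cases}\qquad y=r\oplus z_a.\tag{12}$$

Define $c',y'$ in the same way from the primed variables and the same table $z$. Let $P$ be the law of

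$$(X_1,\dots,X_7)=\big(s,\ (a,r),\ (c,y),\ (t,z,t'),\ (c',y'),\ (a',r'),\ s'\big).$$

Define $P^\circ$ identically, except that $y=r\oplus z_1$ and $y'=r'\oplus z_2$. Further bits are appended to both laws in Step 3.

**Step 1: $P^\circ$ belongs to the model.** We check (3). The variables $(s,a,r)$ are independent of $(X_4,\dots,X_7)$, which is the case $i=3$. Given $s$ and $(X_4,\dots,X_7)$, the pair $(c,y)$ is a bijective image of $(a,r)$ and hence uniform. This gives $i=2$. The cases $i=5,6$ are symmetric. For $i=4$, the two sides are functions of the independent tuples $(s,a,r,t,z_1)$ and $(s',a',r',t',z_2)$.

**Step 2: The entropies agree.** Fix $U\subseteq[7]$. The components of $X_U$ other than $y,y'$ have the same joint law under $P$ and $P^\circ$. It remains to compare the conditional entropy of those of $y,y'$ that are present. Suppose that $3\in U$. Under both laws:

- If $2\notin U$, the mask $r$ makes $y$ a fair bit independent of all other components.
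- If $2,4\in U$, then $y$ is a function of $X_2$ and $X_4$.
- If $2\in U$ and $4\notin U$, then $y\oplus r$ is an entry of $z$, and $z$ is independent of the components other than $y,y'$.

The same holds for $y'$. So the entropies differ only when $\{2,3,5,6\}\subseteq U$ and $4\notin U$. In that case $(y,y')$ has conditional entropy $2\log2$ under $P^\circ$, and $(2-1/m)\log2$ under $P$. Item 2 follows on taking $m\ge2/\varepsilon$.

**Step 3: Strong dependencies.** For each interval $J\subseteq[7]$ with at least two elements, draw an independent uniform bit string of even parity indexed by $J$. Append its $i$-th bit to $X_i$, under both $P$ and $P^\circ$.

Any proper subset of the bits of such a string is uniform, so each string satisfies (3). Both laws gain the same amount in every entropy, so Steps 1 and 2 remain valid. If $A$ and $B$ are m-connected given $C$, some component $J$ of $A\cup B\cup C$ meets both. Its string contributes $\log2$ to $I(A;B\mid C)$. This proves item 1.

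The test below ignores the appended bits. Discarding them preserves (3).

**Step 4: Three conditions that the model cannot meet.** Put $\omega=1/(4(d+1))$. Choose $\delta>0$ such that

$$4\delta+\frac{12d\delta}{\kappa\omega}<\frac14.$$

We claim that no $Q\in\mathcal M(\mathsf B_7)$ satisfies all of the following:

- **(E1)** With probability at least $1-\delta$, relations (12) and their primed versions all hold.
- **(E2)** Every value of $(s,t)$ and of $(s',t')$ has probability at least $\omega$.
- **(E3)** $\Pr(z_a\ne\tilde z_a)\ge\frac14$, where $\tilde z$ comes from an independent observation.

Suppose that $Q$ does. By (3), $t\perp(s,a)$ and $s\perp(c,t)$. Hence, given $(s,t)=(j,k)$, the law $\mu_j$ of $a$ depends only on $j$, and the law $\nu_k$ of $c$ depends only on $k$. By (E1) and (E2), relation (12) fails with conditional probability at most $\delta/\omega$. So, for every $j$,

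$$\mathrm{TV}(\mu_j,\nu_0)\le\delta/\omega,\qquad\mathrm{TV}(\pi_j\mu_j,\nu_1)\le\delta/\omega.$$

The law $\mu$ of $a$ is a mixture of the $\mu_j$, so $\mathrm{TV}(\mu,\mu_j)\le2\delta/\omega$. Therefore $\mathrm{TV}(\pi_j\mu,\nu_1)\le3\delta/\omega$. Comparing with $j=0$ gives $\mathrm{TV}(\pi_j\mu,\mu)\le6\delta/\omega$. By (11),

$$\mathrm{TV}(\mu,\mathrm{unif})\le\frac{12d\delta}{\kappa\omega}.$$

The same bound holds for the law $\mu'$ of $a'$.

By (3) with $i=3,5,4$, the five variables $(a,\ y\oplus r,\ z,\ y'\oplus r',\ a')$ satisfy (1). Proposition 3 now gives

$$\Pr(z_a\ne\tilde z_a)\le4\delta+\frac{12d\delta}{\kappa\omega}<\frac14,$$

which contradicts (E3).

**Step 5: The test.** Reject when all of the following occur:

- every observation satisfies (12) and its primed version;
- all empirical frequencies in (E2) are at least $3\omega/2$;
- the empirical frequency in (E3), computed on disjoint pairs of observations, is at least $3/8$.

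Under $P$, the relations always hold, the probabilities in (E2) equal $2\omega$, and the probability in (E3) equals $\frac12$. Under any $Q$ in the model, one of (E1)–(E3) fails. If (E1) fails, the rejection probability is at most $(1-\delta)^n$. If (E2) or (E3) fails, a true frequency misses its threshold by more than $\omega/2$ or $1/8$, respectively.

By Hoeffding's inequality, both error probabilities are at most $0.05$ for some $n_0$ depending only on $d$ and $\kappa$. This proves item 3. ∎

### Proof of Corollary 1

On a forest, every assignment of directed and bidirected edges is a MAG, and there are no discriminating paths. Two assignments are therefore Markov equivalent exactly when they have the same colliders [11, Theorem 3.1].

Choose a MAG equivalent to $G$ with the fewest bidirected edges. If $u\leftrightarrow v$, then some other edge has an arrowhead at $u$. Otherwise, replacing the edge by $u\to v$ would preserve all colliders. Thus one bidirected edge forces $\ell\ge4$, and two adjacent ones force $\ell\ge5$.

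If $\ell\le3$, this MAG is a DAG. If $\ell=4$, its districts have at most two vertices, so it is simple. In that case the middle edge of a longest collider path is bidirected throughout the MEC. Theorems 1 and 2 give the claims for $\ell\le4$.

Now take a collider path with $k$ vertices, and give every other vertex a one-point state space. Every m-separation of $G$ restricts to one of this path, which is Markov equivalent to $\mathsf B_k$. Conversely, the statements (3) are m-separations of $G$, because any path between their two sides has a collider. Hence the model and the defect of $G$ coincide with those of $\mathsf B_k$ on this state space. Apply the example of Section II with $k=5$, and Theorem 5 with $k=7$. ∎
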